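\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Penalized Action Noise Injection\\ without the Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning (RL), a critic must assign values to actions that its dataset never contains. Penalized Action Noise Injection (PANI), due to Oh and Lee, trains the critic on perturbed actions and charges for the size of the perturbation. Their main theorem identifies the minimizer of this loss with the $Q$-function of a modified Markov Decision Process (MDP), the noisy action MDP, and is proved with the Euler equation for functionals. In this paper, we prove it by expanding one square. The Bellman equation of the noisy action MDP says that its $Q$-function is the mean of the training target given the noisy action, so the excess loss of any critic equals its mean squared distance from that $Q$-function. The same observation gives a short proof of their theorem on avoiding out-of-distribution actions, with an explicit bound that also covers continuous action spaces and their hybrid noise.
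\end{abstract}

\section{Introduction}

An offline RL agent learns from recorded transitions and cannot test its own decisions. Errors in the values of out-of-distribution (OOD) actions therefore go undetected, and policy improvement tends to exploit them.

\citet{oh2025pani} address this problem with PANI and explain the method through the noisy action MDP (NAMDP). Their main result, Theorem~5.3, states that minimizing the PANI objective yields the $Q$-function of the NAMDP. The only proof we know of is theirs. It writes the loss as a functional, invokes the Euler equation \citep{gelfand2000calculus}, solves the stationarity condition, and rearranges the resulting quotient of integrals into a Bellman equation.

We start from the Bellman equation instead, which leaves nothing to differentiate or solve. This gives two contributions. First, we prove the main theorem through an \textbf{Excess Loss Identity}, using only Bayes' rule and the classical bias--variance formula. The whole proof is one paragraph (Appendix~\ref{app:main}). Second, we prove an \textbf{Explicit OOD Bound} by comparing an arbitrary action with the best dataset action (Appendix~\ref{app:ood}). It implies their Theorem~B.11, whose original proof passes through a limiting MDP, three lemmas and a corollary. Neither argument uses any result of \citet{oh2025pani}.

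\section{Preliminaries}

We consider an MDP $(\mathcal{S},\A,R,P,\gamma)$ with $\A\subseteq\mathbb{R}^n$ and $0<\gamma<1$, and write $\|\cdot\|$ for the Euclidean norm. For a policy $\pi$, let $Q^\pi(s,a)$ be the expected discounted return when the first action is $a$ and later actions follow $\pi$. Let $V^\pi(s)=\E_{a\sim\pi(\cdot|s)}[Q^\pi(s,a)]$. Separating the first reward from the rest gives the Bellman equation
\[
Q^\pi(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}[V^\pi(s')].
\]
The optimal values $Q^*,V^*$ satisfy the same relation, with $V^*(s)=\sup_a Q^*(s,a)$. A policy is optimal if it attains $V^*$ at every state.

\paragraph{Offline RL}
A finite dataset determines distributions $p_D(a\mid s)$ and $p_D(s'\mid s,a)$. We write $D_s\subseteq\A$ for the finite support of $p_D(\cdot\mid s)$. The NAMDP is defined only where there are data, so we take $\mathcal{S}$ to be the finite set of dataset states. A successor with no recorded action is treated as terminal, with all values zero, and $s$ always denotes a nonterminal state.

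\textbf{Earlier work and the sources of our tools} are discussed in Appendix~\ref{app:related}.

\section{Motivation}

PANI was inspired by denoising score matching. \citet{vincent2011connection} justified that method by expanding a square, which shows that the denoising loss differs by a constant from the squared distance to the desired score. The underlying fact is the bias--variance formula. If a real random variable $Y$ has finite mean $m$, then for every $x\in\mathbb{R}$,
\begin{equation}\label{eq:square}
\E[(x-Y)^2]=\E[(m-Y)^2]+(x-m)^2,
\end{equation}
because the cross term $2(x-m)(m-Y)$ has mean zero. Both sides may be $+\infty$.

To treat PANI in the same way, we need only the mean of its target given the noisy action. The definition of the NAMDP supplies this mean.

\section{Noisy Action Markov Decision Process}

In this section, we recall the definitions of \citet{oh2025pani} and state their theorem. The symbol $da'$ denotes Lebesgue measure on $\mathbb{R}^n$, or counting measure when the noise is discrete.

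\begin{definition}[Noise Distribution]
For each $a\in\A$ and scale $\sigma>0$, the noise $q_\sigma(\cdot\mid a)$ is a probability density with respect to $da'$ that is positive on $\A$.
\end{definition}

Training draws $a\sim p_D(\cdot\mid s)$ and then $a'\sim q_\sigma(\cdot\mid a)$. By Bayes' rule, the same pair can be drawn in the opposite order:
\begin{equation}\label{eq:bayes}
p_D(a\mid s)\,q_\sigma(a'\mid a)=p_\sigma(a'\mid s)\,w(a\mid s,a'),
\qquad
p_\sigma(a'\mid s)=\E_{a\sim p_D(\cdot|s)}[q_\sigma(a'\mid a)].
\end{equation}
This defines the posterior $w(\cdot\mid s,a')$ wherever $p_\sigma(a'\mid s)>0$, and in particular for all $a'\in\A$. \citet{oh2025pani} denote this weight by $p_D(a'\mid s,a,\sigma)$. Our notation stresses that it is a distribution over $a$.

\begin{definition}[Noisy Action MDP]\label{def:namdp}
The NAMDP $(\mathcal{S},\A,R_\sigma,P_\sigma,\gamma)$ has rewards and transitions
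\[
R_\sigma(s,a')=\E_{a\sim w(\cdot|s,a')}\bigl[R(s,a)-\|a-a'\|^2\bigr],
\qquad
P_\sigma(s'\mid s,a')=\E_{a\sim w(\cdot|s,a')}\bigl[p_D(s'\mid s,a)\bigr].
\]
\end{definition}

From here on, all value functions are those of the NAMDP. If the noise produces a first action $a'$ outside $\A$, the same formulas define its value. Fix a policy $\pi$ with finite values, as the objective below requires; every policy qualifies when $\A$ is bounded. The PANI target and objective are
\begin{align*}
\bar y(s,a,a')&=\E_{s'\sim p_D(\cdot|s,a),\ \bar a\sim\pi(\cdot|s')}\bigl[R(s,a)-\|a-a'\|^2+\gamma Q^\pi(s',\bar a)\bigr],\\
J_s(Q)&=\E_{a\sim p_D(\cdot|s),\ a'\sim q_\sigma(\cdot|a)}\bigl[(Q(s,a')-\bar y(s,a,a'))^2\bigr].
\end{align*}
As usual, a minimizer is understood to have finite loss.

\begin{theorem}[PANI Objective]\label{thm:main}
For every state $s$ and every measurable real function $Q$,
\begin{equation}\label{eq:excess}
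J_s(Q)=J_s(Q^\pi)+\E_{a'\sim p_\sigma(\cdot|s)}\bigl[(Q(s,a')-Q^\pi(s,a'))^2\bigr].
\end{equation}
Hence any minimizer of $J_s$ equals $Q^\pi(s,\cdot)$, the $Q$-function of $\pi$ in the NAMDP, almost everywhere on $\{p_\sigma(\cdot\mid s)>0\}\supseteq\A$.
\end{theorem}

The second sentence is Theorem~5.3 of \citet{oh2025pani}. The words ``almost everywhere'' are implicit there, since changing $Q$ on a null set does not change the loss. Appendix~\ref{app:scope} gives equality at every action for discrete noise or continuous critics, and also treats targets computed from the critic itself.

The identity describes inexact solutions as well. A critic whose loss is within $\epsilon$ of the minimum has mean squared error at most $\epsilon$. Minimizing $J_s$ over a restricted class, such as a family of networks, selects a member closest to $Q^\pi$ in $L^2(p_\sigma)$.

The posterior also controls which actions an optimal policy selects. In Appendix~\ref{app:ood}, we show that their squared distance from $D_s$ is exponentially small in $1/\sigma^2$ for Gaussian noise, and is $O(\sigma^n)$ for hybrid noise.

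\section{Conclusion}

We derived the connection between PANI and the NAMDP from the fact that a $Q$-value in the NAMDP is a posterior mean of penalized targets. A mean minimizes squared error, which proves the main theorem. A mean is at most its largest term, which leads to the OOD bound.

\paragraph{Limitations}
The main theorem belongs to \citet{oh2025pani} and Eq.~\eqref{eq:square} is classical, so our contribution to that result is only the shorter route. Like the original analysis, ours concerns the expected loss and does not address the convergence of network training. The OOD bound depends on the separation between dataset actions, and we do not claim that its rates are sharp.

\appendix
\section*{Appendix}

\section{Related Works}\label{app:related}

\paragraph{Least Squares and Noise Injection}
The identity between excess squared loss and squared distance to the conditional mean is the starting point of regression theory \citep[Chapter~1]{gyorfi2002distribution}. It is also standard for Bellman losses \citep{antos2008learning,jiang2025offline}. \citet{koistinen1991kernel} relate training on noisy samples to kernel regression, and \citet{vincent2011connection} expands the square for denoising objectives. Our proof of Theorem~\ref{thm:main} is this classical argument applied to the PANI target.

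\paragraph{Derived MDPs}
\citet{gordon1995stable} observed that value iteration with an averaging approximator is exact value iteration in another MDP, and \citet{ormoneit2002kernel} studied backups based on kernel averages. The DAC-MDP of \citet{shrestha2021deep} averages over nearest neighbors and subtracts a distance cost. The NAMDP of \citet{oh2025pani}, the work closest to ours, has the same structure with posterior weights and a quadratic cost. Both of our proofs rely on this averaging structure.

\paragraph{Values of Noisy Actions}
\citet{selim2026noisy} define the value of a diffusion latent as a conditional expectation of clean action values and derive a policy gradient from it. In the NAMDP, by contrast, the expectation includes a distance penalty and the continuation values come from the modified MDP.

\section{Noisy Action Markov Decision Process}

This section contains the proofs. The first subsection proves the main theorem in full, and the other two develop its consequences and the OOD bound.

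\subsection{Connection between PANI and NAMDP}\label{app:main}

\begin{restated}[PANI Objective]
For every state $s$ and every measurable real function $Q$,
\[
J_s(Q)=J_s(Q^\pi)+\E_{a'\sim p_\sigma(\cdot|s)}\bigl[(Q(s,a')-Q^\pi(s,a'))^2\bigr].
\]
Hence any minimizer of $J_s$ equals $Q^\pi(s,\cdot)$ almost everywhere on $\{p_\sigma(\cdot\mid s)>0\}\supseteq\A$.
\end{restated}

\begin{proof}
Fix $a'$ with $p_\sigma(a'\mid s)>0$, and write $\E_w$ for the mean over $a\sim w(\cdot\mid s,a')$. By Definition~\ref{def:namdp}, the Bellman equation of the NAMDP reads
\begin{equation}\label{eq:mean}
Q^\pi(s,a')=\E_w[\bar y(s,a,a')].
\end{equation}
Eq.~\eqref{eq:square} therefore gives
\[
\E_w\bigl[(Q(s,a')-\bar y)^2\bigr]=\E_w\bigl[(Q^\pi(s,a')-\bar y)^2\bigr]+\bigl(Q(s,a')-Q^\pi(s,a')\bigr)^2.
\]
Averaging these nonnegative terms over $a'\sim p_\sigma(\cdot\mid s)$ and using Eq.~\eqref{eq:bayes} yields the identity. For a minimizer $Q$, its last term must vanish.
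\end{proof}

The proof does not use the finiteness of $D_s$. It applies unchanged to a general $p_D$, provided that the posterior and the mean in Eq.~\eqref{eq:mean} exist.

\subsection{Existence, Pointwise Equality and Bootstrapped Targets}\label{app:scope}

\paragraph{Existence}
By Eq.~\eqref{eq:excess}, either $Q^\pi$ is a minimizer or every critic has infinite loss. The first case holds whenever the noise has a finite second moment. Indeed, for $a,b\in D_s$ the difference $\bar y(s,a,a')-\bar y(s,b,a')$ is affine in $a'$. Averaging over $b$ with Eq.~\eqref{eq:mean} gives $|\bar y(s,a,a')-Q^\pi(s,a')|\le c\,(1+\|a'\|)$ for a constant $c$, so $J_s(Q^\pi)<\infty$.

\paragraph{Pointwise Equality}
For discrete noise, almost everywhere means everywhere. Otherwise, suppose that each $q_\sigma(\cdot\mid a)$ is positive and continuous on a set $U\supseteq\A$ that is the closure of an open set, and that each $Q(s,\cdot)$ is continuous on $U$. We call this \emph{the continuous case}. One can take $U=\mathbb{R}^n$ for Gaussian or Laplace noise, and $U=\A$ for hybrid noise on a box. Eq.~\eqref{eq:mean} expresses $Q^\pi(s,\cdot)$ as a finite sum of continuous functions on $U$. Continuous functions that agree almost everywhere on $U$ agree everywhere on $U$, so a minimizer $Q$ equals $Q^\pi$ at every action.

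\paragraph{Bootstrapped Targets}
In practice, the target uses a frozen copy of the critic in place of $Q^\pi$. The theorem also holds under this reading.

\begin{corollary}\label{cor:boot}
Let $V(s)=\E_{a\sim\pi(\cdot|s)}[Q(s,a)]$ be finite. Suppose that, at every state, $Q$ minimizes the objective whose target uses a frozen copy of $Q$. If each $\pi(\cdot\mid s)$ has a density with respect to $da'$, or if we are in the continuous case, then $Q=Q^\pi$ in the sense of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The posterior mean of the new target is $R_\sigma(s,a')+\gamma\,\E_{s'\sim P_\sigma(\cdot|s,a')}[V(s')]$. The proof of Theorem~\ref{thm:main} shows that $Q(s,a')$ equals this mean almost everywhere. Under either hypothesis, the equality then holds $\pi(\cdot\mid s)$-almost surely. Subtracting the Bellman equation and averaging over $\pi$ gives $\max_s|V(s)-V^\pi(s)|\le\gamma\max_s|V(s)-V^\pi(s)|$. Thus $V=V^\pi$, the target equals $\bar y$, and Theorem~\ref{thm:main} applies.
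\end{proof}

One example explains both the meaning of $Q^\pi$ in the target and the hypothesis of Corollary~\ref{cor:boot}. Take a single state, $\A=[-1,1]$, $D_s=\{0\}$, $R\equiv0$, Gaussian noise, and the policy that always plays $1$. Then $Q^\pi(a')=-(a')^2-\gamma/(1-\gamma)$. A target built from the $Q$-function of the original MDP, which is zero, gives the minimizer $-(a')^2\ne Q^\pi(a')$. The theorem is therefore false under that reading. Also, the discontinuous critic with $Q(1)=0$ and $Q(a')=-(a')^2$ elsewhere has zero loss against its own target, yet differs from $Q^\pi$ at every action.

\subsection{Avoiding OOD Actions with an Explicit Bound}\label{app:ood}

In this subsection, $\A$ may be finite or infinite. Let $r_{\max}$ be the maximum of $|R(s,a)|$ over dataset pairs, let $L$ be the largest diameter of a set $D_s$, and put
\[
C=\frac{2r_{\max}+L^2}{1-\gamma},
\qquad
\delta_\sigma=\max_{s}\max_{b\in D_s}\bigl(1-w(b\mid s,b)\bigr).
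\]
Thus $\delta_\sigma$ is the largest posterior probability of mistaking a dataset action for a different one.

\begin{theorem}[Explicit OOD Bound]\label{thm:ood}
For every noise scale $\sigma$, state $s$ and action $a'\in\A$,
\[
\min_{a\in D_s}\|a-a'\|^2\le V^*(s)-Q^*(s,a')+C\delta_\sigma.
\]
In particular, if $\pi^*_\sigma$ is optimal in the NAMDP, then $\min_{a\in D_s}\|a-a'\|^2\le C\delta_\sigma$ for every $a'\in\operatorname{supp}\pi^*_\sigma(\cdot\mid s)$.
\end{theorem}

\begin{proof}
The reward $R_\sigma$ is at most $r_{\max}$ everywhere and at least $-r_{\max}-L^2$ at dataset actions. Hence $V^*$ takes values in $\bigl[-\frac{r_{\max}+L^2}{1-\gamma},\frac{r_{\max}}{1-\gamma}\bigr]$, an interval of length $C$. For $a\in D_s$, put $y(a)=R(s,a)+\gamma\,\E_{s'\sim p_D(\cdot|s,a)}[V^*(s')]$, so that
\[
Q^*(s,a')=\E_{a\sim w(\cdot|s,a')}\bigl[y(a)-\|a-a'\|^2\bigr].
\]
Let $b$ maximize $y$ over $D_s$. The quantity $y(b)-y(a)+\|a-b\|^2$ vanishes at $a=b$, and is otherwise at most $2r_{\max}+\gamma C+L^2=C$. Therefore
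\[
V^*(s)\ge Q^*(s,b)\ge y(b)-C\delta_\sigma,
\qquad\text{while}\qquad
Q^*(s,a')\le y(b)-\min_{a\in D_s}\|a-a'\|^2.
\]
Subtracting proves the first claim. An optimal policy satisfies $Q^*(s,a')=V^*(s)$ almost surely. The closed set $\{a':\min_{a\in D_s}\|a-a'\|^2\le C\delta_\sigma\}$ thus has probability one and contains the support.
\end{proof}

It remains to bound $\delta_\sigma$. If no state has two dataset actions, then $\delta_\sigma=0$. Otherwise, let $p_{\min}$ be the smallest positive value of $p_D(a\mid s)$. Since $p_\sigma(b\mid s)\ge p_{\min}\,q_\sigma(b\mid b)$ for $b\in D_s$, Eq.~\eqref{eq:bayes} gives
\begin{equation}\label{eq:delta}
\delta_\sigma\le\frac{1}{p_{\min}}\,\max_s\ \max_{\substack{a,b\in D_s\\ a\ne b}}\frac{q_\sigma(b\mid a)}{q_\sigma(b\mid b)}.
\end{equation}

\paragraph{Small Noise}
The first part of Assumption~B.5 of \citet{oh2025pani} requires that $q_\sigma(b\mid a_1)/q_\sigma(b\mid a_2)\to0$ as $\sigma\to0$ whenever $\|a_1-b\|>\|a_2-b\|$. Taking $a_2=b$ shows that each of the finitely many ratios in Eq.~\eqref{eq:delta} tends to zero. For any $\epsilon>0$ and all sufficiently small $\sigma$, optimal actions are therefore at squared distance less than $\epsilon$ from $D_s$. This is their Theorem~B.11, obtained without their restriction to finite $\A$.

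\paragraph{Gaussian Noise}
Let $\rho>0$ be the smallest distance between distinct dataset actions at the same state. For $q_\sigma(\cdot\mid a)=\mathcal{N}(a,\sigma^2\mathbf{I})$, Eq.~\eqref{eq:delta} gives $\delta_\sigma\le e^{-\rho^2/(2\sigma^2)}/p_{\min}$.

\paragraph{Hybrid Noise}
Let $\A$ be a box and $\sigma<1$. The hybrid noise used in the experiments of \citet{oh2025pani} draws $\log t$ uniformly from $[\log\sigma,0]$. It then samples uniformly from $\A$ with probability $t$, and from $\mathcal{N}(a,t^2\mathbf{I})$ otherwise. Writing $c_n$ for the standard Gaussian density at the origin, we have, for $a,b\in\A$,
\[
\log(1/\sigma)\,q_\sigma(b\mid a)=\int_\sigma^1\left[\frac{1}{\operatorname{vol}(\A)}+c_n(1-t)\,t^{-n-1}e^{-\|a-b\|^2/(2t^2)}\right]dt.
\]
For $a\ne b$, the integrand is bounded on $(0,1]$, so the integral increases to a finite positive limit as $\sigma\to0$. For $a=b$ and $\sigma\le1/4$, the range $[\sigma,2\sigma]$ alone contributes at least $c_n2^{-n-2}\sigma^{-n}$. Eq.~\eqref{eq:delta} now gives $\delta_\sigma=O(\sigma^n)$.

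The same computation shows that $q_\sigma(b\mid a_1)/q_\sigma(b\mid a_2)$ has a positive limit whenever $a_1,a_2\ne b$. Hybrid noise therefore violates Assumption~B.5 and lies outside the original OOD theorem, but it is covered by Theorem~\ref{thm:ood}.

\end{document}
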